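# Global Plug-and-Play Voltage Stabilization in DC Microgrids with Arbitrary ZIP Loads and Unknown Circuit Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constant power loads limit decentralized voltage control in DC microgrids. The port-Hamiltonian design of Strehle et al. requires a resistive load to dominate them, and other designs relax this condition by using voltage derivatives, known load bounds, or a restricted region of attraction. We give a continuous decentralized controller that needs none of these. It measures only the local voltage and filter current, and it contains no filter, line, or load parameter. The model consists of RL lines and, at every bus, an averaged buck converter without input constraints. For every topology and all ZIP loads, the closed-loop equilibria are Lyapunov stable, and every solution with positive initial voltages keeps them positive and converges exponentially to the desired operating point. The same holds within any prescribed voltage bands. The rate is independent of the loads and of the network size. With bounded bands and a dead zone, any prescribed voltage tolerance is also met asymptotically, with bounded inputs, under bounded time-varying ZIP coefficients and persistent line switching.

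## I. Introduction

A DC microgrid connects *distributed generation units* (DGUs) and loads through electrical lines. Since units join and leave during operation, the voltage controller of each DGU should work from local information alone [1]–[3]. The main obstacle is the constant power part of a ZIP load (constant impedance, current, and power), whose incremental conductance is negative.

Strehle, Pfeifer, Malan, Krebs, and Hohmann [1] render each DGU passive by a port-Hamiltonian design with integral action. They obtain asymptotic voltage stability if the admittance $Y_i$ and the power $P_i$ of every load satisfy

$$0.49\,Y_iV_0^2>P_i, \tag{1}$$

where $V_0$ is the nominal voltage. Positivity of the voltages is assumed. The analysis in [3] also restricts the loads. The criteria in [4] admit larger constant power loads but concern small-signal stability. These results therefore (D1) impose conditions on the size of the loads.

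The closest works that avoid (D1) are [5] and [6]. Cucuzzella, Kosaraju, and Scherpen [5] handle general ZIP loads. Their controller (D2) feeds back the voltage derivative and uses the filter parameters and an upper bound on $P_i$. Ferguson, Cucuzzella, and Scherpen [6] prove exponential stability for unknown ZIP loads, with (D3) a region of attraction that is enlarged by tuning the gains. Their result is global for modified power loads whose current stays finite near zero voltage. Voltage constraints have been treated by adaptive backstepping for converters on a common bus [7], and by switching policies for resistive lines and ZI loads [8].

We remove (D1)–(D3) together. The design combines known tools: a barrier transformation [9], washout filters [10] with a change of coordinates of internal-model type [11], the fractional powers of finite-time control [12], and a nondecreasing adaptive gain [13], [14] with an optional dead zone [15]. Fractional powers have been combined with adaptation in [16], and uniform convergence estimates for adaptive regulators are studied in [17]. Our argument rests on one local inequality, which shows that the coupling of a DGU to its load and to the network is weak if *either* its error is small *or* its adaptive gain is large.

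For the circuit model of [1], which has a DGU at every bus and no input constraints, our contributions are:

- **(a)** a controller without model parameters or derivatives that achieves Lyapunov stability and exponential convergence from all positive initial voltages, for arbitrary ZIP loads (Proposition 4);
- **(b)** for bounded voltage bands, regulation under time-varying loads and line switching without a dwell time (Proposition 5);
- **(c)** a proof that no locally Lipschitz controller has the stability property in (a) for all circuit parameters (Proposition 1).

## II. Preliminaries and Basic Procedure

All quantities are numbers in a fixed system of units. We write $s_+=\max\{s,0\}$ and $\lceil s\rfloor^a=|s|^a\operatorname{sign}s$. The closed loop will not be Lipschitz. Solutions exist by the theorems of Peano and Carathéodory, and our statements hold for *every* maximal solution, so uniqueness is not needed. A maximal solution on $[0,T)$ with $T<\infty$ cannot remain in a compact subset of the state space. Differential inequalities hold almost everywhere.

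### A. Modular Analysis by Maxima

We combine storage functions by taking their maximum, as in small-gain theory [18]. Let $f_1,\dots,f_q\ge0$ be continuous functions of time, each locally absolutely continuous where it is positive. Then $\Omega=\max_jf_j$ has the same properties. Call $f_j$ *active* at $t$ if $f_j(t)=\Omega(t)$. For almost every $t$ with $\Omega(t)>0$,

$$\dot\Omega(t)=\dot f_j(t)\quad\text{for every active }f_j, \tag{2}$$

because $\Omega-f_j$ has a minimum at $t$. It thus suffices to estimate each entry while it is active.

### B. Basic Procedure

We first bring each controlled DGU into port-Hamiltonian form and derive its dissipation inequality. We then apply (2) twice, with different weights. The first application shows that small errors decay for every value of the gains. The second shows that large errors can grow only by a bounded factor before the gains suffice.

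## III. Modeling

### A. System Description

The microgrid is a finite graph with DGUs $i=1,\dots,N$ and arbitrarily oriented lines $(i,j)$. As in [1], every load is attached to a DGU, and each buck converter is an averaged source whose output voltage $u_i\in\mathbb R$ is the control input. The dynamics are

$$
\begin{aligned}
L_i\dot I_i&=-R_iI_i-V_i+u_i,\\
C_i\dot V_i&=I_i-I_{\mathrm Li}(V_i)-I_{\mathrm Ni},\\
L_{ij}\dot I_{ij}&=-R_{ij}I_{ij}+V_i-V_j,
\end{aligned}\tag{3}
$$

with $L_i,C_i,L_{ij},R_{ij}>0$ and $R_i\ge0$. Here $I_i$ is the filter current, $I_{\mathrm Li}$ is the load current, and $I_{\mathrm Ni}$ is the net line current leaving bus $i$. The capacitances of $\pi$-model lines can be included in the unknown $C_i$.

### B. Voltage Bands

Each DGU has a constant reference $V_i^*$ and a band $\mathcal V_i=(V_i^-,V_i^+)$, where $0\le V_i^-<V_i^*<V_i^+\le\infty$. The choice $\mathcal V_i=(0,\infty)$ covers all positive voltages. Omitting the index, define

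$$\sigma(V)=(V-V^*)\left(\frac{V^+-V^*}{V^+-V}+\frac{V^*-V^-}{V-V^-}\right), \tag{4}$$

where the first fraction is $1$ if $V^+=\infty$. The derivative $\sigma'$ is the sum of the squares of the two fractions. The first fraction is at least $1$ for $V\ge V^*$, and the second is at least $V^*/V$ for $V\le V^*$. Hence $\sigma:\mathcal V\to\mathbb R$ is a diffeomorphism with

$$\sigma'(V)\ge1,\qquad|\sigma(V)|\ge|V-V^*|\max\{1,V^*/V\}. \tag{5}$$

### C. Load Model

**Assumption 1.** Each $I_{\mathrm Li}$ is continuous on $\mathcal V_i$, and for some *unknown* $\theta_i\ge0$,

$$|I_{\mathrm Li}(V)-I_{\mathrm Li}(V_i^*)|\le\theta_i|\sigma_i(V)|,\qquad V\in\mathcal V_i. \tag{6}$$

Every ZIP load $I_{\mathrm L}(V)=YV+\bar I+P/V$, with coefficients of any size and sign, satisfies Assumption 1 on every band. Indeed,

$$I_{\mathrm L}(V)-I_{\mathrm L}(V^*)=\Big(Y-\frac{P}{VV^*}\Big)(V-V^*),$$

so (5) gives (6) with $\theta=|Y|+|P|/(V^*)^2$. Every load that is Lipschitz on the band also qualifies.

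**Remark 1.** The two-tier load of [1], which becomes a Z load below $0.7V_0$, satisfies (6) if $V^*\ne0.7V_0$. If it jumps at the threshold, all values between the one-sided limits satisfy (6) as well. The proof of Proposition 4 then applies unchanged to Filippov solutions.

## IV. Problem Formulation

The references determine the operating point

$$I_{ij}^*=\frac{V_i^*-V_j^*}{R_{ij}},\qquad I_i^*=I_{\mathrm Li}(V_i^*)+I_{\mathrm Ni}^*,\qquad u_i^*=V_i^*+R_iI_i^*,$$

where $I_{\mathrm Ni}^*$ is formed from the $I_{ij}^*$. Controller $i$ knows only $V_i^*$ and $\mathcal V_i$, and it measures only $V_i$ and $I_i$. We consider two problems:

- **(P1)** Make the operating point stable and attractive from all initial states with $V_i(0)\in\mathcal V_i$, for every microgrid (3) satisfying Assumption 1.
- **(P2)** Retain voltage regulation when the loads and the topology keep changing.

The following obstruction guides the design. It applies in particular to the controller of [1].

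**Proposition 1.** *Consider one DGU without lines and a ZIP load with $g=P/(V^*)^2-Y>0$. Let $\dot q=G(q,I,V)$, $u=U(q,I,V)$ be a finite-dimensional, locally Lipschitz controller that does not depend on $C$. Then each closed-loop equilibrium $(q^*,I^*,V^*)$ is unstable for all sufficiently small $C>0$.*

*Proof.* The equilibria do not depend on $C$. Put $e=V-V^*$ and $x=(I-I^*,q-q^*)$. There are a neighborhood and a constant $\ell>0$, both independent of $C$, such that $|\dot x|\le\ell(|e|+|x|)$ there, and $I_{\mathrm L}(V)-I^*\le-ge/2$ for $e>0$. In the part of this neighborhood where $e>0$ and $|x|\le ge/4$,

$$C\dot e\ge ge/4,\qquad|\dot x|\le\ell(1+g/4)e.$$

If $16\,C\ell(1+g/4)<g^2$, then $ge/4-|x|$ increases in this cone. A solution with $x(0)=0$ and arbitrarily small $e(0)>0$ therefore stays in the cone, with $e$ growing exponentially, until it leaves the neighborhood. ∎

**Remark 2.** On $\mathcal V=(0,\infty)$, (P1) also excludes an input bound that is uniform over initial states. Take one DGU with load $P/V$, $P>0$, and let $I(0)=0$ and $|u|\le\bar u$. Then $I(t)\le\bar ut/L$. For small $V(0)$, this gives $C\frac{d}{dt}V^2=2(VI-P)\le-P$ while $t\le CV(0)^2/P$, so the voltage reaches zero.

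## V. Plug-and-Play Voltage Control Design

Sections V-A to V-C solve (P1), and Section V-D treats (P2). We omit the index $i$ when only one DGU is involved.

### A. Voltage Controller

Choose any $r,\lambda,\gamma>0$ and a dead zone $\varepsilon\ge0$. The controller has the states $\xi,\mu\in\mathbb R$ and $k\ge1$. Define

$$z=\sigma(V),\qquad m=\sigma'(V),\qquad p=\frac{I-\xi}{k},$$

$$\phi(z)=z+\lceil z\rfloor^{1/3},\qquad\psi(p)=p+\lceil p\rfloor^{1/2}.$$

The control law is

$$
\boxed{\begin{aligned}
u&=V+\mu+v,\qquad v=-k^2m\,[\phi(z)+r\psi(p)],\\
\dot\xi&=\lambda(I-\xi),\qquad\dot\mu=\lambda v,\\
\dot k&=\gamma m\min\{1,(|z|+|p|-\varepsilon)_+\}.
\end{aligned}}\tag{7}
$$

It is continuous and time-invariant. The associated Hamiltonian is

$$H=C\,\Phi(z)+\tfrac L2p^2,\qquad\Phi(z)=\tfrac12z^2+\tfrac34|z|^{4/3}.$$

**Proposition 2.** *Let $I^\circ$ be any constant. Put $e=V-V^*$, $w=I_{\mathrm L}+I_{\mathrm N}-I^\circ$, and*

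$$\zeta=\xi-I^\circ-\lambda Ce,\qquad\chi=\mu-R\xi-\lambda Lkp,\qquad\Delta=\zeta+\lambda Ce-w. \tag{8}$$

*Then the DGU under (7) satisfies*

$$
\begin{aligned}
C\dot z&=km\,p+m\Delta,\\
L\dot p&=-km\,\phi(z)-km\,r\psi(p)-(R+L\dot k/k)\,p+\chi/k,
\end{aligned}\tag{9}
$$

$$\dot\zeta=-\lambda\zeta+\lambda(w-\lambda Ce),\qquad\dot\chi=-\lambda\chi. \tag{10}$$

*Proof.* Let $\eta=I-\xi=kp$. Since $\Delta=\xi-I_{\mathrm L}-I_{\mathrm N}$, equations (3) and (7) give

$$C\dot e=\eta+\Delta,\qquad L\dot\eta=-RI+\mu+v-\lambda L\eta=-R\eta+v+\chi.$$

With $\dot z=m\dot e$ and $\dot p=(\dot\eta-\dot kp)/k$, this is (9). Furthermore, $\dot\zeta=\lambda\eta-\lambda(\eta+\Delta)=-\lambda\Delta$ and $\dot\chi=\lambda v-\lambda R\eta-\lambda(-R\eta+v+\chi)=-\lambda\chi$. ∎

System (9) is port-Hamiltonian in the states $(Cz,Lp)$, with gradient $(\phi(z),p)$, interconnection strength $km$, and nonlinear damping. The coordinates (8) are used only in the analysis.

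**Remark 3.** If we freeze $k$, delete the fractional powers, and replace $\sigma(V)$ by $e$, then (7) becomes $u=V-rkI-k^2e-\lambda k^2\int e\,dt+\text{const}$. This is the structure obtained in [1], namely current feedback plus PI action on the voltage.

### B. Local Dissipation Inequality

Let $\Lambda\ge1$ be such that all $L_i,C_i,L_{ij},R_{ij},r_i,\lambda_i,\gamma_i$ lie in $[1/\Lambda,\Lambda]$, and all $R_i$, $\theta_i$, and node degrees are at most $\Lambda$. Every microgrid has such a number, and (7) does not use it. In this subsection, $c$ and $K$ denote positive constants depending only on $\Lambda$. The value of $K$ may change between occurrences.

Put $h=\sqrt H$ and, for $h>0$, $\omega=1+h^{-1/2}$. The definition of $H$ gives

$$|p|\le Kh,\qquad|z|\le K\min\{h,h^{3/2}\}. \tag{11}$$

Since $\omega h=h+h^{1/2}$ and $p\psi(p)=p^2+|p|^{3/2}$, it follows that

$$\omega|z|\le Kh,\qquad|\phi(z)|\le K\omega h,\qquad\omega p^2\le Kp\psi(p). \tag{12}$$

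**Proposition 3.** *There is a continuous function $\rho(z,p)$, continuously differentiable away from the origin, with $h/2\le\rho\le2h$, such that along (9), whenever $\rho>0$,*

$$\dot\rho\le m\big[-(ck\omega-K)\rho+K\omega(|\Delta|+|\chi|)\big]. \tag{13}$$

*Proof.* We use the standard device of adding a cross term to the energy. Let $W=H+\beta\omega zp$ with $W(0,0)=0$, where $\beta>0$ will depend only on $\Lambda$. Since $\omega=1+H^{-1/4}$, the gradient with respect to $(z,p)$ is

$$\nabla W=\kappa\nabla H+\beta\omega\nabla(zp),\qquad\kappa=1-\tfrac\beta4h^{-5/2}zp.$$

By (11) and (12), $|zp|\le Kh^{5/2}$ and $\omega|zp|\le KH$. For small $\beta$ we therefore have $\frac12\le\kappa\le\frac32$ and $H/4\le W\le4H$. Moreover,

$$|\partial_zW|=|\kappa C\phi(z)+\beta\omega p|\le K\omega h,\qquad|\partial_pW|=|\kappa Lp+\beta\omega z|\le Kh. \tag{14}$$

Consider the vector field $F=\big(p/C,\,-[\phi(z)+r\psi(p)]/L\big)$, for which $\nabla H\cdot F=-rp\psi(p)$. Young's inequality gives

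$$r|z\psi(p)|=r|z||p|+r|z||p|^{1/2}\le\Phi(z)+\big(\tfrac{r^2}2+\tfrac{r^4}4\big)p^2.$$

As $z\phi(z)\ge\frac43\Phi(z)$ and $C\Phi=H-Lp^2/2$, we obtain

$$\nabla(zp)\cdot F=\frac{p^2}C-\frac{z\phi(z)+rz\psi(p)}L\le Kp^2-\frac H{3LC}.$$

By the last inequality in (12), after decreasing $\beta$ if necessary,

$$\nabla W\cdot F\le-\Big(\frac r2-\beta K\Big)p\psi(p)-\frac{\beta\omega H}{3LC}\le-\frac{\beta\omega H}{3LC}. \tag{15}$$

System (9) reads

$$(\dot z,\dot p)=kmF+\Big(\frac{m\Delta}C,\ \frac{\chi}{kL}-\Big(\frac RL+\frac{\dot k}k\Big)p\Big).$$

Using $k,m\ge1$, $0\le\dot k\le\gamma m$, (14), and (15), we find

$$\dot W\le-\frac{\beta}{3\Lambda^2}km\omega h^2+Km\omega h|\Delta|+Kh\,(|\chi|+mh).$$

Set $\rho=\sqrt W$ and divide by $2\rho$. Since $m\omega\ge1$ and $\rho/2\le h\le2\rho$, this gives (13). ∎

The damping in (13) is proportional to $k\omega$. It is large if the gain is large, and also if the error is small.

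### C. Closed-Loop Voltage Stability

Take $I_i^\circ=I_i^*$ in (8), and define

$$E=\max_{i,\,(i,j)}\big\{h_i,\ |\zeta_i|,\ |\chi_i|,\ |I_{ij}-I_{ij}^*|\big\},\qquad\nu_0=\min_{i,\,(i,j)}\{\lambda_i,\ R_{ij}/L_{ij}\}.$$

At an equilibrium, $\dot\xi_i=0$ forces $p_i=0$, and then $\dot\mu_i=0$ forces $z_i=0$. The closed-loop equilibria are thus exactly the states with $E=0$, that is,

$$V_i=V_i^*,\quad I_i=\xi_i=I_i^*,\quad\mu_i=R_iI_i^*,\quad I_{ij}=I_{ij}^*,\quad k_i\ge1\text{ arbitrary}. \tag{16}$$

**Proposition 4 (main result).** *Consider any microgrid (3) satisfying Assumption 1, with controllers (7) and arbitrary $r_i,\lambda_i,\gamma_i>0$. Let $\alpha\in(0,1)$ and $\nu=\alpha\nu_0$. There are constants $M,k^*\ge1$ and $\varepsilon^*>0$, depending only on $\Lambda$ and $\alpha$, such that the following holds whenever all $\varepsilon_i\in[0,\varepsilon^*]$. In particular, it always holds for $\varepsilon_i=0$.*

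*(i) Every maximal solution with $V_i(0)\in\mathcal V_i$, $k_i(0)\ge1$, and otherwise arbitrary initial state exists for all $t\ge0$. Each $V_i$ stays in a compact subset of $\mathcal V_i$, and all states and inputs are bounded.*

*(ii) If $n$ is the number of DGUs with $k_i(0)<k^*$, then*

$$E(t)\le M^{\,n+1}\exp(-\nu t)\,E(0),\qquad t\ge0. \tag{17}$$

*The gains converge, $u_i\to u_i^*$, and*

$$|I_i-I_i^*|,\ |I_{ij}-I_{ij}^*|=O\big(\exp(-\nu t)\big),\qquad|V_i-V_i^*|=O\big(\exp(-3\nu t/2)\big).$$

*(iii) Every equilibrium (16) is Lyapunov stable.*

*Proof.* Constants may now depend on $\Lambda$ and $\alpha$. Fix a maximal solution on $[0,T)$.

*Step 1: coupling inequalities.* Let $\tau=(1-\alpha)/(2\Lambda^2)$. Since $\Lambda^{-2}\le\nu_0\le\Lambda$, we have $\nu+2\tau\le\nu_0$ and $\nu\le\Lambda$. Put $b=\tau/\Lambda^2$ and

$$y=\max_{i,\,(i,j)}\big\{|I_{ij}-I_{ij}^*|,\ b|\zeta_i|,\ |\chi_i|\big\}.$$

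By (5) and (6), $|e_i|\le|z_i|$ and $|w_i|\le\Lambda(|z_i|+y)$. Hence

$$|\Delta_i|+|\chi_i|\le K(|z_i|+y). \tag{18}$$

By (3) and (10), an active entry of $y$ of the first, second, or third type has derivative at most

$$-\nu_0y+\Lambda(|z_i|+|z_j|),\qquad-\nu_0y+b\Lambda^2y+K|z_i|,\qquad-\nu_0y,$$

respectively. We bound the $|z_i|$ here by (11). We also insert (18) into (13) and use $\omega_i|z_i|\le K\rho_i$ from (12). This yields constants $c\in(0,1]$ and $K_0\ge1$, fixed from now on, with

$$\dot\rho_i\le m_i\big[-(ck_i\omega_i-K_0)\rho_i+K_0\omega_iy\big]\qquad\text{if }\rho_i>0, \tag{19}$$

$$\dot y\le-(\nu+\tau)y+K_0\max_j\min\{\rho_j,\rho_j^{3/2}\}\qquad\text{if }y>0. \tag{20}$$

Define $a_1=2K_0/c$, $a_2=\tau/K_0$, and

$$\Omega_s=\max\{\rho_1,\dots,\rho_N,\ a_sy\},\qquad s=1,2.$$

Then $\Omega_2\le\Omega_1\le(a_1/a_2)\Omega_2$, and both functions lie between $E/K$ and $KE$.

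*Step 2: small errors.* Choose $\delta_1>0$ so small that

$$\tfrac c2(4\delta_1)^{-1/2}\ge K_0+\Lambda,\qquad a_1K_0(2\delta_1)^{1/2}\le\tau.$$

Suppose that $0<\Omega_1\le2\delta_1$. If $\rho_i$ is active, then $K_0y\le c\rho_i/2$ and $\omega_i\ge(4\delta_1)^{-1/2}$. Since $k_i,m_i\ge1$, (19) gives

$$\dot\rho_i\le-m_i\big(\tfrac c2\omega_i-K_0\big)\rho_i\le-\nu\Omega_1.$$

If $a_1y$ is active, (20) gives

$$a_1\dot y\le-(\nu+\tau)\Omega_1+a_1K_0\Omega_1^{3/2}\le-\nu\Omega_1.$$

By (2), $\dot\Omega_1\le-\nu\Omega_1$ whenever $0<\Omega_1\le2\delta_1$. Consequently,

$$\Omega_1(t_1)\le\delta_1\quad\Longrightarrow\quad\Omega_1(t)\le\exp(-\nu(t-t_1))\,\Omega_1(t_1)\quad\text{for }t_1\le t<T. \tag{21}$$

This includes the case $\Omega_1(t_1)=0$, because a continuous nonnegative function that is nonincreasing wherever it is small and positive cannot leave zero.

*Step 3: large errors.* Let $\delta_2=a_2\delta_1/a_1$. Choose $\varepsilon^*\in(0,1]$ such that $|z_i|+|p_i|\le2\varepsilon^*$ implies $\rho_i\le\delta_2$. This is possible uniformly in $i$, since $\rho_i^2\le4\Lambda(\Phi(z_i)+p_i^2/2)$. Set

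$$k^*=(K_0+K_0/a_2+\Lambda)/c.$$

Let $t_1$ be the first time at which $\Omega_2\le\delta_2$, or $t_1=T$ if there is none, and consider $t<t_1$.

If $a_2y$ is active, (20) gives $a_2\dot y\le-(\nu+\tau)\Omega_2+a_2K_0\Omega_2=-\nu\Omega_2$.

If $\rho_i$ is active, then $y\le\rho_i/a_2$. With $m_i,\omega_i\ge1$, (19) gives

$$\dot\rho_i+\nu\rho_i\le c\,m_i\omega_i\,(k^*-k_i)\,\rho_i.$$

In this case $\rho_i>\delta_2$, so $\omega_i\le1+(2/\delta_2)^{1/2}$ and $|z_i|+|p_i|>2\varepsilon^*$. The adaptation law then gives $\dot k_i\ge\gamma_im_i\varepsilon^*$. Hence $c\,m_i\omega_i\le K_1\dot k_i$ for a constant $K_1$. The factor $m_i$, which is unbounded at a finite edge of the band, has been absorbed into $\dot k_i$.

All $\dot k_i$ are nonnegative, so in both cases

$$\frac d{dt}\ln\Omega_2\le-\nu+K_1\sum_{i=1}^N(k^*-k_i)_+\,\dot k_i.$$

The integral of the $i$-th summand is at most $\frac12(k^*-k_i(0))_+^2$. Therefore

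$$\Omega_2(t)\le\exp\big(\tfrac12nK_1(k^*)^2-\nu t\big)\,\Omega_2(0),\qquad t\in[0,t_1]\cap[0,T).$$

If $t_1<T$, then $\Omega_1(t_1)\le(a_1/a_2)\Omega_2(t_1)\le\delta_1$, and (21) applies from $t_1$ on. Together, the two estimates prove (17) on $[0,T)$.

*Step 4: the original states.* By (17) and (11), each $z_i$ is bounded. Thus $V_i$ stays in a compact subset of $\mathcal V_i$, and $m_i\le\bar m$ for some $\bar m<\infty$. From $\dot k_i\le\gamma_i\bar m(|z_i|+|p_i|)$ we get

$$0\le k_i(t)-k_i(0)\le K\bar mM^{n+1}E(0)/\nu. \tag{22}$$

The remaining states are recovered from

$$\xi_i=I_i^*+\zeta_i+\lambda_iC_ie_i,\qquad I_i=\xi_i+k_ip_i,\qquad\mu_i=\chi_i+R_i\xi_i+\lambda_iL_ik_ip_i. \tag{23}$$

The solution therefore stays in a compact set, so $T=\infty$. The inputs are continuous functions of the state, which completes (i).

The gains are monotone and bounded, so they converge. The rates in (ii) follow from (17), (23), and $|e_i|\le|z_i|\le KE^{3/2}$. The limit of $u_i$ follows by continuity.

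Finally, let the initial state tend to an equilibrium (16). Then $E(0)\to0$, and by (17) with $n\le N$, one bound $\bar m$ serves all nearby initial states. By (17), (22), and (23), the solution tends to that equilibrium uniformly in $t\ge0$. This proves (iii). ∎

After a load step or a plug-in or plug-out event, the current state is an admissible initial state for the new microgrid, provided any new DGU starts within its band. For $\varepsilon_i=0$, no controller ever has to be retuned.

**Remark 4.** The rate cannot be improved beyond $\nu_0$ in general. Suppose that all lines of some cycle have $R_{ij}/L_{ij}=\nu_0$. The voltages cancel in the signed sum $\Psi=\sum\pm L_{ij}(I_{ij}-I_{ij}^*)$ around the cycle, so $\dot\Psi=-\nu_0\Psi$ under *every* controller.

**Remark 5.** Estimate (17) is stated in terms of $E$, which weights a small voltage error as $|e_i|^{2/3}$. We do not claim it for the Euclidean norm. Its prefactor may grow with the number $n$ of DGUs whose gains are initially low.

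### D. Time-Varying Loads and Persistent Switching

Currents that are not piecewise constant are left as future work in [1]. To cover them, we replace Assumption 1 as follows.

**Assumption 2.** All $V_i^+$ are finite. The load currents $I_{\mathrm Li}(t,V)$ are measurable in $t$ and continuous in $V$, and $|I_{\mathrm Li}(t,V)|\le\theta_i(1+|\sigma_i(V)|)$ with unknown $\theta_i$. The lines of a fixed finite graph are opened and closed at arbitrary times without a finite accumulation point. An open line carries zero current. Switching leaves the DGU parameters and states unchanged.

This includes all ZIP loads with bounded measurable coefficients. While the voltages are in their bands, the line equation in (3) gives

$$|I_{\mathrm Ni}(t)|\le\bar I_i:=\sum_{\text{lines }(i,j)\text{ at }i}\max\Big\{|I_{ij}(0)|,\ \frac{\max\{V_i^+,V_j^+\}}{R_{ij}}\Big\}, \tag{24}$$

where the sum includes lines of either orientation. We call a constant *local* if it depends only on $\bar I_i$, $\theta_i$, and the parameters, reference, band, and initial state of DGU $i$ and its controller.

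**Proposition 5.** *Let Assumption 2 hold, and apply (7) with arbitrary $\varepsilon_i\ge0$. Every maximal solution with $V_i(0)\in\mathcal V_i$ and $k_i(0)\ge1$ exists for all $t\ge0$. The signals $\sigma_i(V_i)$ and $I_i$ are bounded by local constants, and*

$$\limsup_{t\to\infty}|V_i(t)-V_i^*|\le\varepsilon_i.$$

*If $\varepsilon_i>0$, then $k_i$ and $u_i$ are also bounded by local constants.*

*Proof.* Fix one DGU and take $I^\circ=0$ in Proposition 2. All constants are local. By (24), $|w|\le K(1+|z|)$, and by (10), $|\chi(t)|\le|\chi(0)|$. Thus (10), (11), and (13) give

$$\dot\rho\le m\omega\big[-(ck-K_0)\rho+K_0(1+|\zeta|)\big],\qquad\frac d{dt}|\zeta|\le-\lambda|\zeta|+K_0(1+\rho), \tag{25}$$

where the first inequality holds for $\rho>0$.

Choose $\rho_0\ge2$ such that $\rho\ge\rho_0$ implies $|z|+|p|\ge1+\varepsilon$. Then $\rho\ge\rho_0$ also implies $\omega\le2$ and $\dot k=\gamma m$. Put

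$$a=\frac{\lambda}{2K_0},\qquad\hat k=\frac{2K_0+K_0/a}c,\qquad\Omega=\max\{\rho,\ a|\zeta|,\ \rho_0\}.$$

If $a|\zeta|$ is active, its derivative is at most $-\lambda\Omega+2aK_0\Omega=0$. If $\rho$ is active, then

$$\dot\rho\le c\,m\omega(\hat k-k)\rho\le\frac{2c}\gamma(\hat k-k)_+\,\dot k\,\rho.$$

By (2) and integration, $\Omega(t)\le\Omega(0)\exp(c\hat k^2/\gamma)$. Hence $z$, $p$, $\zeta$, and $m$ are bounded.

With these bounds and $\dot k\le\gamma m$, (25) yields a constant $B$ such that

$$\frac d{dt}(k\rho)\le km\omega\,(B-ck\rho)\qquad\text{if }\rho>0.$$

Therefore $k\rho\le\max\{k(0)\rho(0),B/c\}$, and (11) gives

$$k\,(|z|+|p|)\le B_1 \tag{26}$$

for a constant $B_1$. By (8), the states $\xi$, $I=\xi+kp$, and $\mu$ are bounded. The gain grows at most linearly in time. This holds at every DGU, and the line currents are bounded, so the solution exists for all $t\ge0$.

If $\varepsilon>0$, then (26) shows that $\dot k=0$ whenever $k\ge B_1/\varepsilon$. Thus $k\le\max\{k(0),B_1/\varepsilon\}$, and $u$ is bounded by (7).

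It remains to prove the limit. If $k$ is unbounded, then $z\to0$ by (26). If $k$ is bounded, then $z$ and $p$ are Lipschitz in time by (9). The function $\min\{1,(|z|+|p|-\varepsilon)_+\}$ is then uniformly continuous, and it is integrable because it is at most $\dot k/\gamma$. By Barbalat's lemma it tends to zero. In both cases $\limsup|e|\le\limsup|z|\le\varepsilon$. ∎

For $\varepsilon_i=0$, the voltage error vanishes despite persistent variation, but we do not claim that $k_i$ and $u_i$ remain bounded in that case.

## VI. Example

We evaluate the guarantees analytically for the five-DGU microgrid of [1], where $V_0=50$ V. At DGU 4, $Y_4=0.1$ S, so (1) permits $P_4<122.5$ W. If the resistive load is disconnected, (1) permits no constant power load. Proposition 4 applies to every $P_4$ in both cases.

The graph contains cycles, and all lines have

$$\frac{R_{ij}}{L_{ij}}=\frac{0.01273\ \Omega}{0.9337\ \mathrm{mH}}\approx13.63\ \mathrm s^{-1}.$$

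Take $\lambda_i\ge14\ \mathrm s^{-1}$ and $\varepsilon_i=0$. For all constant ZIP loads, the current errors then decay at a rate of at least $13.6\ \mathrm s^{-1}$, and the voltage errors at a rate of at least $20.4\ \mathrm s^{-1}$. By Remark 4, no controller can guarantee $13.7\ \mathrm s^{-1}$ for the currents.

Now take the bands $(45\ \mathrm V,55\ \mathrm V)$ and $\varepsilon_i=0.01$, with voltages measured in volts. Under Assumption 2, voltages that start in these bands never leave them. Their errors are asymptotically at most 10 mV, and the inputs are bounded.

## VII. Conclusion

For the circuit model of [1], the load condition (1) can be removed entirely, and positivity of the voltages can be proved instead of assumed. One continuous local controller, without model parameters or derivatives, provides Lyapunov stability and exponential convergence from all positive initial voltages, for every topology and all ZIP loads. The results require a converter at every bus and exact measurements, and the transient converter voltage may be large. Input saturation, measurement noise, sampling, and unactuated buses remain to be studied.
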